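# Rounds versus Cost Evaluations in the Separable Convex Cost Flow Problem

Claude

*Autonomous unpublished manuscript*

A flow problem with separable convex costs is often solved through a sequence of piecewise linear approximations, each built from one round of evaluations of the arc costs. With $m$ arcs and bounds of absolute value at most $U$, the method of Hochbaum and Shanthikumar finds an optimal integer flow in $O(\log U)$ rounds of $O(m^2)$ evaluations. We ask whether much smaller approximations can do the same, when the costs are accessible only by evaluation and their magnitude is unrestricted. For deterministic algorithms the answer is no. For every $\epsilon>0$ there is a $\delta>0$ such that an algorithm making $m^{2-\epsilon}$ evaluations per round needs $m^\delta$ rounds in the worst case, for all large $m$. For randomized algorithms we prove the same with $m^{3/2-\epsilon}$ in place of $m^{2-\epsilon}$. Both bounds hold on networks of treewidth at most 7 with $U\le m$. They also hold for smooth costs, and when the flow is required only to within a small constant fraction of $U$. The slopes of the hard piecewise linear costs have $O(m\log m)$ bits.

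## 1 INTRODUCTION

Consider a directed graph $G=(N,A)$ with $m$ arcs and incidence matrix $E$. Each arc $a$ carries a convex cost $c_a$ and integer bounds $l_a\le u_a$ of absolute value at most $U$. We study the problem

$$\begin{aligned}\text{P}:\quad\text{minimize}\quad & c(x)=\sum_{a\in A}c_a(x_a)\\ \text{subject to}\quad & Ex=0,\qquad l_a\le x_a\le u_a\quad(a\in A),\end{aligned}$$

which is assumed to be feasible. The network is known, but the costs must be evaluated. An *evaluation* names an arc $a$ and a point $\xi\in[l_a,u_a]$, and returns the value and one-sided derivatives of $c_a$ at $\xi$. In our lower bounds it may even return the restriction of $c_a$ to $[\xi-1,\xi+1]$. A *round* is a set of evaluations chosen from the results of earlier rounds. All other computation is free.

Minoux [14] solves the integer problem by repeatedly halving the mesh of a piecewise linear approximation. Higashikubo, Fukushima and Ibaraki [9] treat real flows in the same way, replacing each derivative by a staircase. A phase of such a method makes $O(m)$ augmentations [2], and the steps to be read next depend on the preceding augmentation. For the integer problem this gives $O(m\log U)$ rounds of $O(m)$ evaluations. Hochbaum and Shanthikumar [11] instead read $O(m)$ steps on every arc before a phase begins. They need only $O(\log U)$ rounds, but each has $O(m^2)$ evaluations and produces a linear problem of that size.

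Linear flow problems with polynomially bounded integer data can now be solved in almost linear time [5], and even in nearly linear expected time [17]. It is therefore natural to ask for approximations that are both few and small. Dong et al. [6] minimize decomposable convex functions with a nearly linear number of evaluations, but their method is sequential and its bound depends on the accuracy relative to the size of the costs.

The lower bounds known to us for P concern the total work in the allocation problem [7, 10]. They are of order at most $m\log U$, so they cannot force more than logarithmically many rounds of $m$ evaluations. Polynomial lower bounds on rounds are known for general convex functions [15] and for submodular functions [4]. Those bounds allow any polynomial number of evaluations per round, and so by [11] they have no analogue for P.

In this paper we show that the exponent 2 in the method of [11] is optimal for deterministic algorithms. Any fixed decrease in it raises the number of rounds from logarithmic to polynomial. For randomized algorithms we prove the same conclusion for every exponent below $3/2$. As far as we know, these are the first superlogarithmic lower bounds on the number of rounds for P that allow at least $m$ evaluations per round.

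The proof makes an optimal flow follow pointers. One part of the network produces a flow value, and this value selects the point at which the costs of another part matter. Following a pointer shrinks the signal, so we restore it by adding many such signals, and then repeat the construction recursively. Several ingredients have precedents:

- Pointer chasing [16] and composed addressing [1] are standard in complexity theory.
- Lexicographic weights are used to simulate circuits by flows in [8].
- Nodes that route successive units by a fixed word occur in abelian networks [3].

The paper proceeds as follows. Section 2 recalls the upper bound. Section 3 constructs the networks. Sections 4 and 5 prove the lower bounds for deterministic and randomized algorithms, respectively. Section 6 discusses what remains open.

## 2 SUCCESSIVE APPROXIMATIONS WITH WIDE WINDOWS

In this section the costs are piecewise linear with integer breakpoints, so that P has an integer optimal solution. The following is a version of the method of [11], included for comparison.

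**Algorithm 1.**

(a) Give each arc $a$ the window $[l_a,u_a]$, and put $w:=2U$.

(b) Put $h:=\lceil w/(8m)\rceil$. Cut each window at integer points into at most $8m$ pieces of length at most $h$. Evaluate the costs at the ends of the pieces, and find an integer flow $\hat x$ that minimizes the interpolated cost within the windows.

(c) If $h=1$, return $\hat x$. Otherwise intersect the window of each arc $a$ with $[\hat x_a-mh,\hat x_a+mh]$, put $w:=2mh$, and go to (b).

**Lemma 1.** *Algorithm 1 solves P in at most $1+\log_2(2U)$ rounds of at most $m(8m+1)$ evaluations.*

*Proof.* If $h\ge2$, then $2mh\le w/2$, which gives the count. It remains to show that the windows always contain an optimal solution.

Among the optimal solutions in the current windows, let $x^*$ be nearest to $\hat x$ in the $\ell_1$ norm. Decompose $x^*-\hat x$ conformally into at most $m$ cycle flows, and suppose that one of them carries more than $h$. On each arc of this cycle, the piece that leaves $\hat x_a$ towards $x_a^*$ ends before $x_a^*$. Its slope in that direction is thus at most the slope of $c_a$ just before $x_a^*$. The slopes of these pieces have a nonnegative sum, by the optimality of $\hat x$. Hence we can move $x^*$ slightly back along the cycle without increasing its cost, contrary to its choice. It follows that $\|x^*-\hat x\|_\infty\le mh$. □

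## 3 NETWORKS THAT FOLLOW POINTERS

We fix an even integer $Q\ge4$ and an integer $\kappa\ge8$, put $\rho=\kappa Q$, and fix an integer $L\ge\rho$. These are constants to be chosen later. Let $V=\{-Q,\dots,Q\}$. Let $\phi:\mathbb Z\to V$ be the function of period $4Q$ with

$$\phi(j)=j\quad(-Q\le j\le Q),\qquad \phi(j)=2Q-j\quad(Q\le j\le3Q).$$

Note that $|\phi(j+1)-\phi(j)|=1$ and $|\phi(j)|\le|j|$.

We first describe the information that will be hidden in the costs. A *record of level 0* is a single *cell*. A *record of level $d+1$* is a sequence of $L$ *blocks*. Each block consists of one *pointer* and $2Q+1$ *targets* indexed by $V$. All pointers and targets are disjoint records of level $d$.

An *assignment* puts an element of $V$ in every cell. Validity under an assignment is defined recursively.

- A record of level 0 is always valid, and its *value* is the content of its cell.
- A block is valid with *sign* $\sigma\in\{-1,0,1\}$ if its pointer is valid with some value $j$, and target $j$ is valid with value $\sigma Q$.
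- A record of level $d+1$ is valid with value $\phi(j)$ if its blocks are valid and their signs satisfy

$$|\sigma_1+\dots+\sigma_k|\le\kappa^2Q\quad(1\le k\le L),\qquad \sigma_1+\dots+\sigma_L=8\kappa j\quad(j\in\mathbb Z).\tag{3.1}$$

Our networks are built from *splitters*. A splitter is a node with exactly two outgoing arcs, both with bounds $[0,U]$. Each of the two arcs has a convex piecewise linear *local cost*, which vanishes at 0 and has integer breakpoints and integer slopes in $[0,3U]$. We say that the splitter *sends* $(y,y')$ if this pair is the unique minimizer of the sum of the local costs among nonnegative integer pairs with sum $y+y'$.

Consider any set of integer pairs in $[0,U]^2$ that is totally ordered componentwise. There is a splitter that sends all of them. Indeed, choose a word with $U$ plus signs and $U$ minus signs such that each pair counts the two kinds of signs in some prefix. Let the $k$th unit on the first arc cost the position of the $k$th plus sign, and use the minus signs in the same way for the second arc. The $z$ cheapest units then correspond to the first $z$ letters.

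For a positive integer $e$ and $H=\rho e$, we use three such splitters, none of which depends on the assignment. They send those of the following integer pairs that lie in $[0,U]^2$, where $i\ge1$:

$$\begin{aligned}
\text{halver:}\quad &(y,\ y), && y\ge0;\\
\text{tap:}\quad &(Hi/2,\ Hi/2+z), && |z|\le H/4;\\
\text{folder:}\quad &\bigl(Hi/2+e(j+\phi(j)),\ Hi/2+e(j-\phi(j))\bigr), && |j|\le\rho/8.
\end{aligned}\tag{3.2}$$

The last two sets are totally ordered because, for fixed $i$, both entries are nondecreasing in $z$ or $j$ and lie within $H/4$ of $Hi/2$.

A *reader* is an acyclic network with an entrance, a plus exit and a minus exit, in which the exits have no outgoing arcs and all other nodes are splitters. Its *greedy flow* is obtained by processing the splitters in topological order and letting each minimize its local cost.

**Lemma 2.** *Let $e$ be a positive multiple of $(4\rho)^d$ with $2\rho e\le U$. There is a reader $\mathcal R(d,e)$, together with disjoint records of level $d$ at addresses $i=1,2,\dots$, with the following properties.*

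(1) *The local costs are determined by the assignment. The restriction of a local cost to a given interval of length 4 depends on at most two cells.*

(2) *Suppose that the record at address $i$ is valid with value $v$, and that $2\rho ei\le U$ units enter. Then every choice in the greedy flow is unique, and the plus and minus exits receive $e(\rho i+v)$ and $e(\rho i-v)$.*

(3) *There are at most $(8L)^d$ splitters. The reader has a tree decomposition with bags of at most 8 nodes, one of which contains the entrance and both exits.*

*Proof.* For $d=0$ we use one splitter, whose arcs lead to the two exits. Put $h=\rho e/2$, and let $v_i$ be the content of the cell at address $i$. Both local costs vanish on $[0,h]$. On $I_i=[2hi-h,2hi+h]$ the minus arc has slope $4hi$, while the plus arc has slope

$$\begin{cases}4hi-(h-ev_i)&\text{on }[2hi-h,\ 2hi+ev_i],\\ 4hi+(h+ev_i)&\text{on }[2hi+ev_i,\ 2hi+h].\end{cases}\tag{3.3}$$

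Since $|ev_i|<h$, these slopes differ from $4hi$ by less than $2h$. Thus the costs are convex, and their slopes on $[0,U]$ lie in $[0,3U]$.

The average of (3.3) over $I_i$ is $4hi$. Hence the cost on $I_i$ depends on $v_i$ only, which gives (1). When $4hi$ units enter, the unique best split is $(2hi+ev_i,\,2hi-ev_i)$, which gives (2). Part (3) is clear.

Next we construct $\mathcal R(d+1,e)$. Write $e=4\rho f$, so that $H=\rho e=4\rho^2f$. Take two rows of nodes $p_0,\dots,p_L$ and $p'_0,\dots,p'_L$. The entrance is a halver feeding $p_0$ and $p'_0$. For $k=1,\dots,L$ we add the following stage.

- The nodes $p_{k-1}$ and $p'_{k-1}$ are taps. Their first arcs enter a new node $r_k$. Their second arcs enter $p_k$ and $p'_k$, respectively.
- The node $r_k$ is the entrance of a *pointer reader* $\mathcal R(d,2\rho f)$.
- The plus exit of the pointer reader is the entrance of a *target reader* $\mathcal R(d,f)$, whose plus and minus exits are $p_k$ and $p'_k$.
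- The minus exit of the pointer reader is a halver feeding $p_k$ and $p'_k$.

Finally, $p_L$ is a folder and $p'_L$ is a halver. The first arc of each enters the plus exit, and the second enters the minus exit.

Consider the $k$th block of the record at address $i$. Its pointer is the record at address $i$ of the $k$th pointer reader. Its target $j$ is the record at address $\rho i+j$ of the $k$th target reader. As $\rho>2Q$, no record is used twice. Part (1) is inherited.

For (2), put $S_k=\sigma_1+\dots+\sigma_k$. We claim that $p_k$ and $p'_k$ receive

$$Hi+fQS_k\quad\text{and}\quad Hi-fQS_k.\tag{3.4}$$

This holds for $k=0$. Suppose it holds for $k-1$. By (3.1) we have $|fQS_{k-1}|\le f\rho^2=H/4$, so each tap sends exactly $Hi/2$ to $r_k$. Thus $r_k$ receives $Hi=2\rho(2\rho f)i$. If the pointer has value $j$, the exits of the pointer reader receive $2\rho f(\rho i\pm j)$.

The target reader is therefore used at address $\rho i+j$, and it delivers $f\rho(\rho i+j)\pm fQ\sigma_k$. The halver adds $f\rho(\rho i-j)$ on each side, for a total of $Hi/2\pm fQ\sigma_k$. The second arcs of the taps add $Hi/2\pm fQS_{k-1}$. This proves (3.4).

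Now let $S_L=8\kappa j$, so that $v=\phi(j)$, $fQS_L=2ej$ and $|j|\le\rho/8$. The folder sends $Hi/2+ej\pm ev$ to the exits, and the last halver sends $Hi/2-ej$ to each. The sums are $e(\rho i\pm v)$, as required.

For (3), the numbers $s_d$ of splitters satisfy $s_{d+1}=L(2s_d+3)+3\le8Ls_d$. Form a path of $L$ bags, the $k$th containing the entrance, the two exits, and $p_{k-1},p'_{k-1},r_k,p_k,p'_k$. Attach to the $k$th bag a bag containing $r_k,p_k,p'_k$ and the exits of the pointer reader. Attach to this new bag the decompositions of the two smaller readers. □

We now turn a reader into an instance of P.

**Lemma 3.** *For every sufficiently large $m$ there are a level $d$ with*

$$(8L)^d>m/(40L),\tag{3.5}$$

*a record of level $d$, and a network with $m$ arcs, treewidth at most 7 and bounds in $[0,U]$, where $U\le m$, with the following properties.*

(1) *Every assignment of the record determines convex piecewise linear costs, with integer breakpoints and integer slopes of $O(m\log m)$ bits. The restriction of a cost to a given interval of length 4 depends on at most two cells.*

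(2) *If the record is valid with value $v$, then P has a unique optimal solution $x^*$, and every feasible $x$ satisfies*

$$\|x-x^*\|_\infty\le U\,\bigl(c(x)-c(x^*)\bigr).\tag{3.6}$$

(3) *In that case a certain fixed arc $a$ has $x_a^*=U/2+vU/(2\rho)$.*

*Proof.* Take the largest $d$ with $5(8L)^d\le m$. Put $e=(4\rho)^d$ and $U=2\rho e$. Since $L\ge\rho$, we have $U\le m$ for large $m$. We use $\mathcal R(d,e)$ and its record at address 1, with 0 in all other cells.

Join both exits to a new node by arcs with bounds $[0,U]$. Join this node to the entrance by an arc with both bounds equal to $U$. These three arcs cost nothing. Subdivide the last arc until there are $m$ arcs. The treewidth is at most 7 by Lemma 2(3).

Number the splitters $1,\dots,s$ in topological order, and multiply the local costs of splitter $k$ by $M^{s-k}$, where $M=6U^2+1$. Then (1) follows from Lemma 2(1).

Let $x^*$ be the circulation given by the greedy flow, and let $x$ be any other integer feasible flow. Consider the first splitter $k$ at which they differ. It has the same inflow under both, so by Lemma 2(2) its local cost is larger by at least 1 under $x$. The local cost of any splitter lies in $[0,6U^2]$. Hence

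$$c(x)-c(x^*)\ge M^{s-k}-(M-1)\sum_{k'>k}M^{s-k'}=1.$$

This proves (3.6) for integer flows. By total unimodularity, every feasible flow is a convex combination of integer feasible flows in a unit cube, on which $c$ is affine. So (3.6) holds in general.

For (3), take the arc that leaves the plus exit. □

Throughout the rest of the paper we put

$$\gamma=\frac1{3\kappa}.$$

We say that an algorithm *locates* the optimum if it returns a vector within $\gamma U$ of an optimal flow on every arc. The values $v=\pm Q$ give flows $U/2\pm U/(2\kappa)$ in Lemma 3(3), so such an algorithm distinguishes these two values. By Lemma 3(1), each of its evaluations can be simulated by at most two *queries*, where a query reads one cell.

## 4 THE LOWER BOUND FOR DETERMINISTIC ALGORITHMS

We need a single quantity that accounts for both rounds and queries. Put

$$\alpha=\frac{\ln2}{(\ln Q)^2},\qquad g=(2-Q^{-\alpha})^{1/\alpha}.$$

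Suppose that a record or block receives $q_t$ queries in round $t$. Its *load* is

$$\|q\|=\Bigl(\sum_t q_t^\alpha\Bigr)^{1/\alpha}.$$

We shall use three elementary facts. Since $0<\alpha<1$, the reverse Minkowski inequality gives

$$\sum_k\|q^{(k)}\|\le\Bigl\|\sum_kq^{(k)}\Bigr\|\tag{4.1}$$

for nonnegative sequences $q^{(k)}$. Next, the function $\beta\mapsto\ln(2-\exp(-\beta))$ has value 0 and derivative 1 at 0, and its second derivative lies in $[-2,0]$ for $\beta\ge0$. It therefore lies between $\beta-\beta^2$ and $\beta$. Taking $\beta=\alpha\ln Q$, we obtain

$$Q/2\le g\le Q.\tag{4.2}$$

Finally, the identity $y+z=(1-Q^{-\alpha})y+(Q^{-\alpha}y+z)$ shows that, for $T\ge0$,

$$y\ge T^\alpha\ \text{ and }\ Q^{-\alpha}y+z\ge T^\alpha\quad\text{imply}\quad y+z\ge(gT)^\alpha.\tag{4.3}$$

In this section we take $\kappa=8$ and $L=128Q$, so that $\gamma=1/24$.

**Lemma 4.** *Let $T_d=(Lg/2)^d$. An adversary can answer the queries to a record of level $d$ so that, as long as the load is below $T_d$, every $v\in V$ is the value of some valid assignment consistent with the answers.*

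*Proof.* At level 0, a load below 1 means that no query has been made. Assume the lemma for level $d$. In a record of level $d+1$, we run the adversary of level $d$ separately on every pointer and target.

To *fix* a part of the record means to choose for it a valid assignment consistent with the earlier rounds, and to answer from this assignment in the present and all later rounds. The adversary sees all queries of a round before it decides what to fix.

First consider one block. We fix a target, with value 0, in the round in which its load reaches $T_d$. We fix the pointer in the round $s$ in which its load reaches $T_d$. As its value we choose the index $j$ of a target whose load over rounds $1,\dots,s$ is least.

We claim that every sign remains possible while the load $\|q\|$ of the block is below $gT_d$.

Suppose first that the pointer is not yet fixed. By (4.1) and (4.2), some target has load at most $\|q\|/Q<T_d$. The pointer can select this target, and the target can take any value.

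Suppose next that the pointer was fixed in round $s$. Put

$$y=\sum_{t\le s}q_t^\alpha,\qquad z=\sum_{t>s}q_t^\alpha.$$

Then $y\ge T_d^\alpha$. By (4.1) and the choice of $j$, the load of target $j$ is at most $(Q^{-\alpha}y+z)^{1/\alpha}$. This is below $T_d$ by (4.3), so target $j$ can take any value. The claim follows.

Now consider the whole record. We fix a block, with sign 0, in the round in which its load reaches $gT_d$. This rule takes precedence over the rules inside the block. While the load of the record is below $T_{d+1}$, inequality (4.1) shows that more than $L/2=64Q$ blocks are not fixed.

Given $v\in V$, choose $64|v|$ of these blocks and give them the sign of $v$. Give all other blocks sign 0. Then (3.1) holds with $j=v$, and the record has value $v$. □

**Theorem 1.** *For every $0<\epsilon<1$ there is a $\delta>0$ such that, for all sufficiently large $m$, there is a network with $m$ arcs, treewidth at most 7 and $U\le m$ with the following property. Suppose that a deterministic algorithm makes at most $m^{2-\epsilon}$ evaluations per round and finds an optimal flow to within $U/24$ on every arc, for all convex piecewise linear costs with integer breakpoints. Then it needs at least $m^\delta$ rounds in the worst case.*

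*Proof.* Choose $Q$ so large that

$$LQ/4=32Q^2\ge(1024Q)^{2-\epsilon/2}=(8L)^{2-\epsilon/2}.$$

Take the network of Lemma 3. By (3.5) and (4.2),

$$T_d\ge\bigl(m/(40L)\bigr)^{2-\epsilon/2}.$$

We answer the evaluations by the adversary of Lemma 4. The algorithm cannot stop while both $Q$ and $-Q$ are possible values. After $r$ rounds the load is at most $2r^{1/\alpha}m^{2-\epsilon}$. Hence

$$r\ge\Bigl(\frac{T_d}{2m^{2-\epsilon}}\Bigr)^\alpha\ge m^{\alpha\epsilon/3}$$

for large $m$. We may thus take $\delta=\alpha\epsilon/3$. □

## 5 THE LOWER BOUND FOR RANDOMIZED ALGORITHMS

In the assignments of section 4, all nonzero signs of a record agree, so a few sampled blocks give a rough estimate of its value. We now hide the value in a residue class of a random sum. This needs about $Q^2$ blocks instead of about $Q$. In this section we take

$$\kappa=\lceil(\ln Q)^2\rceil,\qquad L=\kappa^3Q^2,$$

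where $Q$ is even and sufficiently large.

For $v\in V$, let $\Omega_v$ be the set of $\sigma\in\{-1,1\}^L$ whose partial sums have absolute value at most $\kappa^2Q$ and whose total is congruent to $8\kappa v$ modulo $32\kappa Q$. Such signs satisfy (3.1) and give the value $v$.

A *partial vector* specifies some of the signs and has 0 in the other positions. We call it *typical* if it specifies at most $L/2$ signs and its partial sums have absolute value at most $\kappa^2Q/2$.

**Lemma 5.** (1) *Suppose that independent fair signs are revealed in an adaptively chosen order. With probability at least $1-1/L$, no partial sum of the current partial vector ever exceeds $\kappa^2Q/2$ in absolute value.*

(2) *Each $\Omega_v$ is nonempty. A uniform element of $\Omega_v$ agrees with a given typical partial vector of $k$ signs with probability at least $(1-1/L)2^{-k}$.*

*Proof.* Each of the $L$ partial sums evolves as a martingale with at most $L$ steps of size at most 1. By the maximal form of Hoeffding's inequality [12], the probability of failure in (1) is at most

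$$2L\exp\Bigl(-\frac{(\kappa^2Q/2)^2}{2L}\Bigr)=2L\exp(-\kappa/8).\tag{5.1}$$

This decreases faster than any power of $Q$, which proves (1).

The congruence defining $\Omega_v$ prescribes the number of plus signs modulo $\nu=16\kappa Q$. Consider at least $L/2$ fair signs. By Fourier inversion, the probability of any residue differs from $1/\nu$ by at most

$$\bigl(\cos(\pi/\nu)\bigr)^{L/2}\le\exp\Bigl(-\frac{\pi^2L}{4\nu^2}\Bigr)\le\exp(-\kappa/128).$$

Put $\eta=3L\exp(-\kappa/128)$. A uniform sign vector lies in $\Omega_v$ with probability at most $1/\nu+\eta$. Conditioned on agreeing with a typical partial vector, it lies in $\Omega_v$ with probability at least $1/\nu-\eta$. Here we have applied (5.1) to the unspecified signs. For large $Q$ the ratio of the two probabilities is at least $1-2\nu\eta\ge1-1/L$. Part (2) now follows from Bayes' rule. □

A *simulator* for a record answers rounds of queries from a *user*. At most once, after receiving a round and before answering it, the simulator may *ask* the user to supply a value in $V$. Simulators for blocks are defined in the same way, with a sign in place of a value. Users may be randomized and make a bounded number of rounds. We write $\bar q_t$ for the expected number of queries in round $t$.

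**Lemma 6.** *Let $T'_d=(Lg/12)^d$. For a record of level $d$ there are distributions $\mu_{d,v}$ on the valid assignments of value $v$, and a simulator with the following properties.*

(1) *Suppose that the user supplies a fixed $v$ when asked, and chooses its queries using only the previous answers and its own coins. Then the answers are distributed as if read from an assignment drawn from $\mu_{d,v}$.*

(2) *For every user, the simulator asks with probability at most $\|\bar q\|/T'_d$.*

*Proof.* At level 0 the simulator asks when its cell is first queried. This has probability at most $\sum_t\bar q_t\le\|\bar q\|$. Assume the lemma for level $d$, and write $T=T'_d$.

We first construct a simulator for a block. It draws $J$ uniformly from $V$ and runs independent simulators for the pointer and the targets. If the pointer asks, it is given $J$. If a target other than $J$ asks, it is given 0. If target $J$ asks, the block asks for its sign $\sigma$ and passes on $\sigma Q$. By induction, this simulates a random valid block of sign $\sigma$.

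Let $p$ be the probability that the block asks. We claim that, for every user of the block,

$$p\le\frac{3\|\bar q\|}{gT}.\tag{5.2}$$

We may apply (2) to any one of the smaller simulators, regarding everything else as its user. By (4.1), the expected number of targets that ask is then at most $\|\bar q\|/T$. Suppose that more than $Q$ targets ask with probability at least $p/3$. Then $\|\bar q\|\ge QTp/3$, and (5.2) follows from (4.2). So we may assume that this probability is below $p/3$.

Let $s$ be the first round by the end of which the pointer has asked with probability at least $p/3$. If there is no such round, let $s$ be the last round. Put

$$y=\sum_{t\le s}\bar q_t^{\,\alpha},\qquad z=\sum_{t>s}\bar q_t^{\,\alpha}.$$

We define a user of a single simulator of level $d$. It runs the whole experiment with that simulator in the role of target $J$. It stops after the first round in which one of the following occurs:

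- target $J$ asks;
- the number of targets that have asked exceeds $Q$;
- the pointer asks, and the round is earlier than $s$.

The second and third events each have probability at most $p/3$. Hence this user is asked with probability at least $p/3$.

Suppose that it reaches a round $t\le s$. Condition on the queries through round $t$, the earlier answers, and the earlier requests of all the simulators. Neither the pointer nor target $J$ has asked, and the target simulators are identical until they ask. Therefore $J$ is uniform among the targets that have not asked, of which there are more than $Q$.

It follows that the user makes at most $\bar q_t/Q$ queries in expectation in each round $t\le s$. In later rounds it makes at most $\bar q_t$. By (2),

$$Q^{-\alpha}y+z\ge(Tp/3)^\alpha.\tag{5.3}$$

We also have $y\ge(Tp/3)^\alpha$. If $s$ is the last round, this follows from (5.3), since $z=0$. Otherwise it follows from (2), applied to the pointer with a user that stops after round $s$. Now (4.3) gives (5.2).

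Next we construct the simulator for a record of level $d+1$. Define $\mu_{d+1,v}$ by drawing $\sigma$ uniformly from $\Omega_v$, and then drawing independent blocks with these signs as above. We run the $L$ block simulators and supply their signs one at a time as they ask. To postpone the use of $v$, we employ a standard coupling (cf. [13]).

A *history* $\tau$ is the list of block indices and signs supplied so far. Let $P_v(\tau)$ be the probability that a uniform element of $\Omega_v$ agrees with $\tau$. Put $W(\emptyset)=1$. For a history of length $k\ge1$, put $W(\tau)=(1-1/L)2^{-k}$ if $\tau$ and all its initial segments are typical, and $W(\tau)=0$ otherwise. Lemma 5(2) gives $W\le P_v$.

When a block asks at history $\tau$, let $\tau^+$ and $\tau^-$ be the two extensions.

- If the record has not yet asked, we choose $\tau^\pm$ with probability $W(\tau^\pm)/W(\tau)$. With the remaining probability the record asks for $v$.
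- If the record has asked, now or earlier, we choose $\tau^\pm$ with probabilities proportional to $P_v(\tau^\pm)-W(\tau^\pm)$.

Fix any rule that chooses the next block from the history. Suppose that $\tau$ is reached with probability $P_v(\tau)$, and is reached without asking with probability $W(\tau)$. Then the second case is entered with probability

$$P_v(\tau)-W(\tau^+)-W(\tau^-)=\sum_\pm\bigl(P_v(\tau^\pm)-W(\tau^\pm)\bigr).$$

Hence the same two statements hold for $\tau^\pm$. The signs are therefore distributed as if drawn from $\Omega_v$ in advance, which proves (1).

For (2), let $Z$ be the number of blocks that ask. Until the record asks, the procedure can be carried out by drawing independent fair signs. The record asks for one of three reasons:

- a coin of probability $1/L$, tossed at the first request, tells it to;
- the new sign would make a partial sum exceed $\kappa^2Q/2$ in absolute value;
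- the number of requests exceeds $L/2$.

Whether $Z\ge1$ is decided before any sign is drawn. So by Lemma 5(1), each of the first two reasons has probability at most $\Pr[Z\ge1]/L$. The third has probability at most $2\mathbf E[Z]/L$. The record thus asks with probability at most $4\mathbf E[Z]/L$. By (5.2) and (4.1),

$$\frac{4\mathbf E[Z]}{L}\le\frac{12\|\bar q\|}{LgT}=\frac{\|\bar q\|}{T'_{d+1}}.$$

This proves (2). □

**Theorem 2.** *For every $0<\epsilon<1$ there are $\gamma,\delta>0$ such that, for all sufficiently large $m$, there is a network with $m$ arcs, treewidth at most 7 and $U\le m$ with the following property. Suppose that a randomized algorithm makes at most $m^{3/2-\epsilon}$ evaluations per round. Suppose also that, for all convex piecewise linear costs with integer breakpoints, it finds an optimal flow to within $\gamma U$ on every arc with probability at least $2/3$. Then it needs at least $m^\delta$ rounds in the worst case.*

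*Proof.* Since $L=Q^{2+o(1)}$, we can choose $Q$ so that Lemma 5 holds and $LQ/24\ge(8L)^{3/2-\epsilon/2}$. For the network of Lemma 3 we then have

$$T'_d\ge\bigl(m/(40L)\bigr)^{3/2-\epsilon/2}.$$

Suppose that the algorithm uses at most $r$ rounds. Draw $v$ uniformly from $\{-Q,Q\}$, run the algorithm against the simulator, and supply $v$ when asked. By Lemma 6(1), the algorithm identifies $v$ with probability at least $2/3$. If the simulator never asks, the output is independent of $v$. Hence it asks with probability at least $1/3$.

Lemma 6(2) now gives $2r^{1/\alpha}m^{3/2-\epsilon}\ge T'_d/3$. Thus $r\ge m^{\alpha\epsilon/3}$ for large $m$. □

Finally we pass to the setting of [9], in which the derivatives are Lipschitz continuous and accuracy is measured by the cost.

**Theorem 3.** *Theorems 1 and 2 remain true for infinitely differentiable convex costs. For either class of costs, they also remain true if the algorithm must instead return a feasible flow whose cost is within $\gamma$ of the minimum, where $\gamma=1/24$ in Theorem 1.*

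*Proof.* For piecewise linear costs, a feasible flow with cost within $\gamma$ of the minimum locates the optimum, by (3.6).

For smooth costs, extend each cost of Lemma 3 linearly beyond its bounds and convolve it with a fixed smooth probability density. Choose the support of the density inside $[-1,1]$, and so small that the total cost changes by at most $1/(2U)$ for every feasible flow and every assignment. By Lemma 3(1), an evaluation still depends on at most two cells.

Let $x^*$ be the optimum before smoothing. By (3.6), every optimum of the smooth problem is within 1 of $x^*$. Likewise, every feasible flow with smooth cost within $\gamma$ of the minimum is within $\gamma U+1$ of $x^*$. Under either requirement, the output is therefore within $\gamma U+1$ of $x^*$. This is less than $U/(2\kappa)$ for large $m$, so the output still distinguishes $v=Q$ from $v=-Q$. □

## 6 CONCLUDING REMARKS

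Lemma 1 and Theorem 1 determine the threshold for deterministic methods. With $O(m^2)$ evaluations per round, logarithmically many rounds suffice. With $m^{2-\epsilon}$, polynomially many are needed. In particular, no deterministic method that builds each approximation from one round of evaluations can solve the integer problem through polylogarithmically many approximations of nearly linear size, however the breakpoints are placed.

We have not determined the number of rounds below the threshold. In Theorem 1 one may take $\ln Q=O(1/\epsilon)$, which gives $\delta=\Omega(\epsilon^3)$. In the other direction, a scaling method can read $k$ steps on both sides of the current flow and then make $k$ augmentations. This gives $O((1+m/k)\log U)$ rounds of $O(km)$ evaluations.

The slopes in our examples have $O(m\log m)$ bits. Our results are thus consistent with bounds that contain the logarithm of the largest cost or of a Lipschitz constant, such as those of [5, 6, 9]. They say nothing about integer costs of polynomial magnitude.

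For randomized algorithms, Theorem 2 and Lemma 1 place the threshold exponent between $3/2$ and 2. The gap arises where the signal is restored: about $Q$ agreeing signs produce a sum of size $Q$, whereas about $Q^2$ independent signs are needed. Whether random sampling can actually lower the exponent 2 remains open.

## References

[1] S. Aaronson, S. Ben-David, and R. Kothari, Separations in query complexity using cheat sheets. In *Proceedings of the 48th ACM Symposium on Theory of Computing* (2016) 863–876.

[2] R. Ahuja, T. Magnanti, and J. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, Englewood Cliffs (1993), Chapter 14.

[3] B. Bond and L. Levine, Abelian networks I. Foundations and examples. *SIAM J. Discrete Math.* **30** (2016) 856–874.

[4] D. Chakrabarty, Y. Chen, and S. Khanna, A polynomial lower bound on the number of rounds for parallel submodular function minimization. In *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science* (2021) 37–48.

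[5] L. Chen, R. Kyng, Y. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time. In *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science* (2022) 612–623.

[6] S. Dong, H. Jiang, Y. Lee, S. Padmanabhan, and G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811 (2022).

[7] G. Frederickson and D. Johnson, The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. *J. Comput. System Sci.* **24** (1982) 197–208.

[8] L. Goldschlager, R. Shaw, and J. Staples, The maximum flow problem is log space complete for P. *Theoret. Comput. Sci.* **21** (1982) 105–111.

[9] M. Higashikubo, M. Fukushima, and T. Ibaraki, A polynomial approximation algorithm for the separable convex cost flow problem.

[10] D. Hochbaum, Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Math. Oper. Res.* **19** (1994) 390–409.

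[11] D. Hochbaum and J. Shanthikumar, Convex separable optimization is not much harder than linear optimization. *J. Assoc. Computing Machinery* **37** (1990) 843–862.

[12] W. Hoeffding, Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** (1963) 13–30.

[13] U. Maurer, K. Pietrzak, and R. Renner, Indistinguishability amplification. In *Advances in Cryptology, CRYPTO 2007* (2007) 130–149.

[14] M. Minoux, Solving integer minimum cost flows with separable convex cost objective polynomially. *Math. Prog. Study* **26** (1986) 237–239.

[15] A. Nemirovski, On parallel complexity of nonsmooth convex optimization. *J. Complexity* **10** (1994) 451–463.

[16] N. Nisan and A. Wigderson, Rounds in communication complexity revisited. *SIAM J. Comput.* **22** (1993) 211–219.

[17] A. Wice, Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496 (2026).
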